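# Certifying Without Confidence Bands: Polynomial Calibration and Minimax Optimality-Gap Bounds for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a multistage stochastic program bounds a policy's optimality gap using observed sample paths. The certificate of Fang, Park, and Hanasusanto rests on a uniform confidence band for conditional means. With $N$ calibration paths, it pays a term of order $(\log N/N)^{\tau/(2\tau+d)}$, where $d$ is the dimension of the history summary and $\tau$ is a Hölder exponent. No uniform band can do better. We show that a certificate can, and we determine the best possible order. Up to powers of $\log\log N$, it is

$$
\big(N(\log N)^{\gamma}\big)^{-\tau/(2\tau+d)},\qquad \gamma=\min\{4/p,\ 1+d/\tau\},
$$

where $p$ is the covering exponent of the state–decision domain. The upper bound uses the same regularity conditions as the band and needs no lower bound on cell probabilities. The matching lower bound applies to every valid certificate. The construction approximates a minimum over a continuum of decisions by a low-degree polynomial, which can be estimated without bias.

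## 1 Introduction

Multistage stochastic programs (MSPs) are often solved approximately, by training a feasible policy on sample paths. Held-out paths then reveal what the policy costs. Deciding whether more training is worthwhile also requires a lower confidence bound on the optimal cost, which depends on unknown conditional distributions.

Fang et al. (2026) construct such a bound for MSPs with exogenous uncertainty, continuous decisions, and possibly nonconvex costs. Their Theorem 4 gives finite-sample coverage for the optimality gap. Their Corollaries C.1 and D.1 bound the amount by which the report $U$ exceeds that gap. With exact inner solves, $N$ calibration paths, and $n$ evaluation paths,

$$
0\le U-\mathrm{Gap}\le 2\sum_t\varepsilon_{v,t}+O\Big(\big(\tfrac{\log N}{N}\big)^{\beta}+n^{-1/2}\Big),\qquad \beta=\frac{\tau}{2\tau+d}, \tag{1}
$$

with high probability. Here $\varepsilon_{v,t}$ is the error of a continuation approximation fixed in advance. Their Theorem C.1 shows that the calibration term is optimal among uniform one-sided corrections of the conditional mean. It leaves other certificates open.

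A band must be accurate at every history and every decision. The optimality gap involves only an average, over histories, of a minimum over decisions. We estimate this average directly. Averaging suppresses variance, so each local estimate can be made very noisy in exchange for a small bias. The difficulty is that the minimum ranges over infinitely many decisions, whose estimation errors have unknown correlations.

**Contributions.**

1. We replace the calibration term in (1) by $(N(\log N)^\gamma)^{-\beta}$, up to a power of $\log\log N$ (Theorem 1). We also remove the cell-probability condition needed for (1).
2. We prove a matching lower bound for all valid certificates and every integer $p\ge1$ (Theorem 2). The decision dimension therefore enters the optimal rate, with a transition at $p=4\tau/(\tau+d)$.
3. We construct a polynomial approximation of a minimum over a metric space that remains accurate under arbitrarily correlated estimation errors (Proposition 2).

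## 2 Related Work

**Policy assessment.** Information relaxation gives lower bounds from penalized perfect-information problems (Brown et al., 2010). Bellman inequalities give a stagewise alternative (de Farias and Van Roy, 2003). Mak et al. (1999) use the downward bias of an empirical minimum to assess solutions. For unknown conditional distributions, Glanzer et al. (2025) use uniform bands in optimal stopping. Fang et al. (2026) treat general MSPs, and we adopt their model, their data split, and their replay of each observation at every query.

The closest result with a logarithmic saving is by Wu and Rus (2026). For stopping problems with $m$ possible summary values, they show that certification at fixed accuracy takes order $m/\log m$ trajectories. Their summaries and action sets are finite. Both are continuous here, and the size of the decision set changes the saving.

**Nonsmooth functionals.** Unbiased estimation of polynomial approximations, and the dual use of moment-matching priors, are due to Lepski et al. (1999) and Cai and Low (2011). For the $L_1$ norm of one univariate function, Lepski et al. obtain the upper bound $(N\log N)^{-\tau/(2\tau+1)}$ on Hölder balls. Han et al. (2020) prove that this rate is optimal on the larger Besov balls with finite integrability index. Lee et al. (2023) apply polynomial approximation to the optimal value of a linear contextual bandit, while Whitehouse et al. (2025) use softmax smoothing for inference on optimal values. Both consider finitely many actions.

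**Approximate degree.** The OR of $m$ bits has approximating polynomials of degree $\Theta(\sqrt m)$ (Nisan and Szegedy, 1994). Our approximation applies this square-root saving along a chaining tree (Dudley, 1967). Its weighted walk borrows from quantum search on networks and trees (Ambainis, 2010; Belovs, 2013; Montanaro, 2018), and its Chebyshev acceleration is standard (Sachdeva and Vishnoi, 2014). The lower bound follows the idea of composing OR with a one-sided dual witness (Bun and Thaler, 2015). All our algorithms are classical.

## 3 Problem Setup and Method Overview

A sample path is $\xi=(\xi_1,\dots,\xi_{T+1})$, and its distribution does not depend on decisions. At stage $t$, the history is $h_t=\xi_{1:t}$, with known summary $z_t=\varphi_t(h_t)$. The decision $x_t$ lies in a known polyhedron $\mathcal X_t(s_t,z_t)$, which is nonempty at reachable states. It incurs the known cost $c_t(s_t,x_t,\xi_{t+1})$ and leads to the state $s_{t+1}=f_t(s_t,x_t,\xi_{t+1})$. The initial state is a known function of $\xi_1$.

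Let $C^\pi(\xi)$ be the total cost of a feasible nonanticipative policy $\pi$. Write $J(\pi)=\mathbb EC^\pi$ and $V^\star=\inf_\pi J(\pi)$. Training supplies a policy $\widehat\pi$ and continuation functions $v_2,\dots,v_T$, and we set $v_1=v_{T+1}=0$. All probabilities condition on training. The target is

$$
\mathrm{Gap}=J(\widehat\pi)-V^\star .
$$

We observe $N$ calibration paths and $n$ evaluation paths, all independent and identically distributed.

A *query* is a triple $a=(s,x,h)$. Let $\mathcal A_t(h)$ contain the queries in which $s$ is reachable along $h$ and $x$ is feasible. Let $\mathcal A_t$ be a known set containing every $\mathcal A_t(h)$. Define the response and its conditional mean by

$$
H_t(a,w)=c_t(s,x,w)+v_{t+1}\big(f_t(s,x,w),(h,w)\big),\qquad Q_t(a,z)=\mathbb E[H_t(a,\xi_{t+1})\mid z_t=z].
$$

As in Fang et al. (2026), the model functions and the infima below are assumed measurable.

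**Assumption 1 (Regularity).** *For known constants $L>0$, $M\ge1$, $p\ge0$, and $\tau\in(0,1]$, every stage satisfies the following.*

*(a) $z_t\in[0,1]^d$ with $d\ge1$, and the law of $\xi_{t+1}$ given $h_t$ depends only on $z_t$.*

*(b) $|c_t|,|v_t|,|H_t|\le1$ on the query domain.*

*(c) $H_t(\cdot,w)$ is $1$-Lipschitz for a known pseudometric on $\mathcal A_t$. For $0<u\le1$, this set has a $u$-net with at most $Mu^{-p}$ points.*

*(d) $|Q_t(a,z)-Q_t(a,z')|\le L\|z-z'\|_\infty^\tau$ for all $a\in\mathcal A_t$ and $z,z'\in\operatorname{supp}(z_t)$.*

After rescaling, these conditions are contained in those used for (1): see (A.1), Assumption C.1, Corollary C.1, and Proposition D.3 of Fang et al. (2026). The marginal law of $z_t$ is arbitrary.

**A stagewise benchmark.** Define

$$
F_t(h)=\inf_{a=(s,x,h)\in\mathcal A_t(h)}\{Q_t(a,\varphi_t(h))-v_t(s,h)\},\qquad B(v)=\sum_{t=1}^T\mathbb EF_t(h_t).
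$$

**Lemma 1 (Benchmark error).** *We have $B(v)\le V^\star$. Suppose the optimal cost-to-go functions $V_t$ satisfy the Bellman recursion, $\mathbb EV_1=V^\star$, and $|v_t-V_t|\le\varepsilon_{v,t}$ at reachable states for $t\ge2$. Then $V^\star-B(v)\le2\sum_{t=2}^T\varepsilon_{v,t}$.*

The continuation term is thus the same as in (1), and it remains to estimate $B(v)$. One half of the calibration data will locate $Q_t$ approximately. The other half will estimate a polynomial correction to the resulting minimum.

**Notation.** Put $\Lambda=\log N$ and $\ell=\log\Lambda$, and define

$$
q=\max\Big\{p,\frac{4\tau}{\tau+d}\Big\},\qquad r_N(p)=\big(N\Lambda^{4/q}\big)^{-\beta},\qquad R_n=6T\sqrt{\frac{\log(2/\alpha)}{2n}} .
$$

Note that $4/q=\gamma$ and $\beta\le1/3$. The failure probabilities $\alpha,\delta\in(0,1)$ are fixed. Constants $c,C$, terms $o(1)$, and thresholds for large $N$ depend only on $(T,d,\tau,L,M,p,\alpha,\delta)$.

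## 4 Certifying the Policy Without a Band

### 4.1 What averaging alone achieves

Partition $[0,1]^d$ into $\lceil1/\eta\rceil^d$ equal cubes, where $\eta=N^{-1/(2\tau+d)}$. At stage $t$, let $k_{t,B}$ count the calibration summaries in cell $B$, and let $\widehat p_{t,B}$ be the fraction of evaluation summaries there. Obtain $\widetilde F_t$ from $F_t$ by replacing $Q_t$ with the average response in the cell. In an empty cell, set $\widetilde F_t=-2$.

**Proposition 1 (Plug-in certificate).** *Under Assumption 1(a), (b), and (d), for all $N,n\ge1$, the report*

$$
\widetilde U=\frac1n\sum_{i=1}^n\Big[C^{\widehat\pi}(\xi^i)-\sum_t\widetilde F_t(h_t^i)\Big]+\sum_t\Bigg[L\eta^\tau+\sqrt{2\log\frac T\delta\sum_{B:\,k_{t,B}>0}\frac{\widehat p_{t,B}^2}{k_{t,B}}}\Bigg]+R_n
$$

*is at least $\mathrm{Gap}$ with probability at least $1-\alpha-\delta$. If (c) also holds, then $\mathbb E\widetilde U\le J(\widehat\pi)-B(v)+C(N^{-\beta}+n^{-1/2})$.*

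This conditional version of the argument of Mak et al. (1999) already removes the logarithm from (1). Going below $N^{-\beta}$ requires correcting the bias of the empirical minimum.

### 4.2 Approximating the minimum by a polynomial

Set

$$
\begin{gathered}
\kappa_j=2^{jq/2},\qquad D=\max\{j:\kappa_j\le\Lambda/\ell^{14}\},\qquad K=\lfloor\Lambda/\ell^2\rfloor,\\
\sigma_j=\lceil\ell^3\kappa_j\rceil,\qquad \rho_j=\ell\sqrt{\Lambda\kappa_D/\kappa_j}.
\end{gathered}
$$

Fix a stage and build a rooted tree of depth $D$. Level $j\ge1$ is a $2^{-j}$-net of $\mathcal A_t$, with at most $M2^{jp}\le M\kappa_j^2$ nodes. The parent $\nu^-$ of a node $\nu$ is a nearest point of the preceding net, or the root when $j=1$. Call the level-$D$ nodes *terminal*, and let $\nu(a)$ be a terminal node nearest to $a$. With $H_t(\text{root},w)=0$, the increments

$$
X_\nu(w)=H_t(\nu,w)-H_t(\nu^-,w)
$$

satisfy $|X_\nu|\le2^{1-j}$ at level $j$.

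Let $m$ be the number of nonroot nodes. For $y\in\mathbb R^m$, write $y_j$ for its level-$j$ block and $y[\nu]$ for its sum along the path from the root to $\nu$. Given terminal offsets $g_\nu\in[0,\infty]$ with $\min_\nu g_\nu=0$, define

$$
\Phi_g(y)=\min_{\nu\text{ terminal}}\{g_\nu+y[\nu]\}.
$$

We need to approximate $\Phi_g$ only where the estimation error can lie. Let $\Gamma_j\succeq I$ be matrices indexed by level $j$, with diagonal entries at most $2$. Define

$$
\mathcal K=\Big\{y:\ |\omega^\top y_j|\le\rho_j\sqrt{\omega^\top\Gamma_j\omega}\ \text{ for every $j$ and every $\omega$ with at most $\sigma_j$ nonzero entries}\Big\}.
$$

**Proposition 2 (Low-degree approximation).** *For large $N$, there is a polynomial $P_{g,\Gamma}$ of total degree at most $K$, with coefficients Borel in $(g,\Gamma)$, such that*

$$
\sup_{y\in\mathcal K}|P_{g,\Gamma}(y)-\Phi_g(y)|\le C\ell^{3/2}.
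$$

*Its partial derivatives of order $r$ at the origin are at most $2\Lambda K^{2r}$ in absolute value.*

The degree is below $\log N$, although there may be almost $(\log N)^2$ variables. Appendix A gives an explicit construction.

### 4.3 Computing the certificate

Increments at finer levels are less noisy, so they can be estimated from smaller cells. Put

$$
\epsilon=(4^DN)^{-\beta},\qquad \eta_j=(\epsilon\kappa_D/\kappa_j)^{1/\tau}\quad(1\le j\le D),\qquad \eta_0=\eta_D .
$$

Let $\mathcal P_j$ partition $[0,1]^d$ into $\lceil1/\eta_j\rceil^d$ equal cubes. At stage $t$, an *observation in a cell* is the value $\xi_{t+1}$ on a calibration path whose summary $z_t$ lies in that cell.

**Algorithm 1: Polynomial calibration.**

**Input.** The policy, continuation functions, query trees, and sample paths. Split the calibration paths into a pilot half and a correction half, each of size $\lfloor N/2\rfloor$.

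For each stage $t$ and each evaluation history $h$, with $z=\varphi_t(h)$, perform the following steps.

1. **Count.** For $1\le j\le D$, let $k_j(z)$ count the pilot observations in the $\mathcal P_j$-cell of $z$. Let $k_0(z)$ count the correction observations in its $\mathcal P_D$-cell. Set
$$
\lambda^2=\max\Big\{1,\ \max_{0\le j\le D}\frac{N\eta_j^d}{k_j(z)+1}\Big\}.
$$
Call $z$ *populated* if all these counts are at least $N^{\beta/2}$. Otherwise, set $\widehat F_t(h)=0$ and $b_t(h)=2$, and skip steps 2–4.

2. **Locate.** At level $j$, average over the pilot observations in the $\mathcal P_j$-cell of $z$. Let $\widehat\theta_\nu$ be the average of $X_\nu$. Let $\Gamma_j$ be $I$ plus the average of $ZZ^\top$, where $Z=2^{j-1}(X_\nu)_{\nu\text{ at level }j}$. In the $\mathcal P_D$-cell, let $\widehat r(a)$ be the pilot average of $H_t(a,\cdot)-H_t(\nu(a),\cdot)$. Put $\widehat Q(a)=\widehat\theta[\nu(a)]+\widehat r(a)$.

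3. **Solve.** For each terminal node, compute
$$
F_\nu^0=\inf\{\widehat Q(a)-v_t(s,h):a\in\mathcal A_t(h),\ \nu(a)=\nu\},
$$
with $\inf\varnothing=\infty$. Set $F^0=\min_\nu F_\nu^0$ and $g_\nu=(F_\nu^0-F^0)/(\lambda\epsilon)$.

4. **Correct.** Divide the correction observations in the $\mathcal P_D$-cell, in index order, into $K$ groups of size $\lfloor k_0(z)/K\rfloor$. Let $\overline X_i$ be the average of $(X_\nu)_\nu$ in group $i$, and put $Y_i=(\overline X_i-\widehat\theta)/(\lambda\epsilon)$. Set $b_t(h)=\ell^2\lambda\epsilon$ and
$$
\widehat F_t(h)=F^0+\lambda\epsilon\sum_{r=0}^K\frac1{r!}\nabla^rP_{g,\Gamma}(0)[Y_1,\dots,Y_r]. \tag{2}
$$

**Output.** For each stage, let $\widehat p_B$ be the fraction of evaluation summaries in $B\in\mathcal P_D$, and compute

$$
\varsigma_t^2=\sum_B\widehat p_B^2\Big(\frac1{k_0(B)+1}+\frac1{k_D(B)+1}\Big),\qquad \Delta_t=\frac1n\sum_{i=1}^nb_t(h_t^i)+N^{\beta/3}\varsigma_t .
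$$

Return the radius $W=\sum_t\Delta_t+R_n$ and the certificate

$$
U=\frac1n\sum_{i=1}^n\Big[C^{\widehat\pi}(\xi^i)-\sum_t\widehat F_t(h_t^i)\Big]+W.
$$

**Theorem 1 (Selected-policy coverage and width).** *Under Assumption 1, there are $N_*$ and $C$, depending only on $(T,d,\tau,L,M,p,\alpha,\delta)$, with the following property. For all $N\ge N_*$ and $n\ge1$, with probability at least $1-\alpha-\delta$,*

$$
\mathrm{Gap}\le U\le\mathrm{Gap}+\underbrace{V^\star-B(v)}_{\text{continuation error}}+2W.
$$

*Moreover,*

$$
\mathbb EW\le C\big[(\log\log N)^{17}\,r_N(p)+n^{-1/2}\big].
$$

Appendix B gives the proof. For $N<N_*$, Proposition 1 supplies a valid report. Markov's inequality turns the bound on $\mathbb EW$ into a probability bound at any fixed confidence level.

**How large is the improvement?** Apart from iterated logarithms, Theorem 1 divides the calibration term in (1) by $(\log N)^{\beta(1+\gamma)}$. The inventory example in Appendix E of Fang et al. (2026) has $d=1$ and $p=2$. With $\tau=1$, its rate falls from $(\log N/N)^{1/3}$ to $(N\log^2N)^{-1/3}$. This does not conflict with their lower bound, because we never construct a one-sided estimate of $Q_t$ with this accuracy.

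**Inexact inner solves.** Each $F_\nu^0$ may be replaced by a certified lower value within $\varepsilon_{\rm IP}$, computed without the correction observations. Coverage is preserved, and the upper bound on $U$ increases by $T\varepsilon_{\rm IP}$ (Appendix B.2, step 3).

**Keeping the perfect-information benchmark.** The benchmark of Fang et al. (2026) can be written as

$$
B^{\rm PI}(v)=\mathbb E\inf_x\sum_t\{Q_t(a_t,z_t)-v_t(s_t,h_t)\},
$$

where $x$ ranges over decision sequences feasible along $\xi$. It satisfies $B(v)\le B^{\rm PI}(v)\le V^\star$ and can be tighter than $B(v)$ when $v$ is poor. It can also be certified faster than the band rate.

**Corollary 1 (Perfect-information benchmark).** *A variant of Algorithm 1 satisfies Theorem 1 with $B^{\rm PI}(v)$ in place of $B(v)$ and $r_N(2p)$ in place of $r_N(p)$.*

## 5 Can Any Certificate Do Better?

Fix an integer $p\ge1$ and consider a single decision stage. The summary $z_1=\xi_1$ is uniform on $[0,1]^d$, and the decision lies in $[0,1]^p$. The next observation is a function $w:[0,1]^p\to[-1,1]$ that is $1$-Lipschitz in the maximum norm. The cost is $w(x)$, and the selected policy is $\widehat\pi\equiv0$.

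Let $\mathcal M$ contain all such laws satisfying Assumption 1(d). The other conditions hold with $M=2^p$. There is no continuation error, and the cell-probability condition used in (1) also holds.

**Theorem 2 (Lower bound for all certificates).** *There is $c>0$ such that, for large $N$, every possibly randomized function $U$ of $N$ paths with*

$$
\inf_{\mathbb P\in\mathcal M}\mathbb P\{U\ge\mathrm{Gap}\}\ge\tfrac34
$$

*satisfies*

$$
\sup_{\mathbb P\in\mathcal M}\mathbb P\Big\{U\ge\mathrm{Gap}+\frac{c\,r_N(p)}{(\log\log N)^2}\Big\}\ge\tfrac12 .
$$

Appendix C gives the proof. Adding zero-cost stages extends it to any horizon. Taking $n=N$ in Theorem 1 shows that the two bounds agree up to a power of $\log\log N$.

The exponent has a simple informal explanation. Resolving decisions to scale $u$ requires $u^{-p}$ queries, and their minimum needs a polynomial of degree about $u^{-p/2}$. The data support degree about $\log N$, so the bias can be corrected down to $u\approx(\log N)^{-2/p}$. The remaining variation has noise level $u$ and contributes an error $(u^2/N)^\beta$. When $p<4\tau/(\tau+d)$, the coarsest scale dominates instead.

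## 6 Conclusion

An optimality gap can be certified more accurately than its conditional means can be estimated. Under Assumption 1, the optimal calibration rate is $r_N(p)$ up to iterated logarithms, and no polynomial improvement is possible.

Three limitations remain. The powers of $\log\log N$ do not match. The threshold $N_*$ is far beyond practical sample sizes, so Theorem 1 describes a statistical limit, while Proposition 1 is the construction suited to computation. Finally, as in (1), the continuation functions are fixed before calibration. We do not determine the optimal rate when they must be learned from the same budget.

## Guide to the appendices

Appendix A constructs the polynomial. Appendix B proves the certification results, and Appendix C proves the lower bound. The inequalities of Hoeffding, Bernstein, McDiarmid, and Efron–Stein are used in their standard forms (Boucheron et al., 2013). We also use the following classical facts.

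- **Polynomial inequalities** (DeVore and Lorentz, 1993). If $P$ has degree at most $k$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le k^2$ there (Markov). Also, $|P(u)|\le T_k(u)$ for $u\ge1$, where $T_k$ is the Chebyshev polynomial.
- **Commute times** (Chandra et al., 1996). For the random walk on a finite connected weighted graph, the expected round trip between two vertices equals twice the total conductance times their effective resistance.
- **Moment matching** (Lepski et al., 1999; Cai and Low, 2011). Suppose the best uniform degree-$k$ approximation of a continuous function on a compact interval has error $E$. Then there are two probability measures on the interval, with equal moments through order $k$, whose integrals of the function differ by $2E$. For $|u|$ on $[-1,1]$, Bernstein's theorem gives $E\ge c/k$.

## A Polynomial Approximation: Construction and Proofs

For large $N$, the definitions give

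$$
D\asymp\ell,\qquad 2m+1\le\Lambda^2,\qquad \sigma_j\le\frac{2\Lambda}{\ell^{11}},\qquad \ell^2\Lambda\le\rho_j^2\le\frac{\Lambda^2}{\ell^{12}},\qquad 4^D\le\Lambda^{4/q}. \tag{A.1}
$$

Since $\sigma_j\le\rho_j^2$ and $\Gamma_j\succeq I$, the set $\mathcal K$ contains $[-1,1]^m$. On $\mathcal K$, level-$j$ coordinates are bounded by $\sqrt2\rho_j$, so $\|y\|_\infty\le\Lambda$ and $|\Phi_g|\le\Lambda$. Let $\overline\Phi$ be $\Phi_g$ clipped to $[-\Lambda,\Lambda]$. It equals $\Phi_g$ on $\mathcal K$. Both functions are $1$-Lipschitz for the norm $\sum_j\|y_j\|_\infty$.

### A.1 Approximating an exponential

**Lemma A.1.** *For $b\ge\Theta>0$, there is a polynomial $\mathsf p_{b,\Theta}$ of degree at most $2\sqrt{b\Theta}$ that is within $2e^{-\Theta}$ of $e^{-b(1-u)}$ on $[-1,1]$.*

*Proof.* Let $S$ be the difference of two independent Poisson variables of mean $b/2$. Then $\mathbb E\cos(S\vartheta)=e^{-b(1-\cos\vartheta)}$, so $\mathbb ET_{|S|}(u)=e^{-b(1-u)}$ on $[-1,1]$. For $|x|\le1$, we have $\mathbb Ee^{xS}=e^{b(\cosh x-1)}\le e^{bx^2}$. Taking $x=\pm\sqrt{\Theta/b}$ gives $\mathbb P\{|S|>2\sqrt{b\Theta}\}\le2e^{-\Theta}$. Take $\mathsf p_{b,\Theta}=\mathbb E[T_{|S|}\mathbf 1\{|S|\le2\sqrt{b\Theta}\}]$. □

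### A.2 Reading few coordinates at each level

Call a function on $\mathbb R^m$ *sparse* if it is a finite sum of bounded Borel functions, each depending on at most $\sigma_j$ coordinates of level $j$, for every $j$.

**Lemma A.2.** *For large $N$, there is a sparse function $f$ with $\|f-\overline\Phi\|_\infty\le1$.*

*Proof.* Replace the edge entering each level-$j$ node by a path of $t_j=\lceil\kappa_D/\kappa_j\rceil$ edges, each of conductance $1/\kappa_j$. The total conductance is at most

$$
\sum_jM\kappa_j^2\,t_j/\kappa_j\le2MD\kappa_D .
$$

The resistance between any two vertices is at most $2\sum_jt_j\kappa_j\le4D\kappa_D$. All expected hitting times are therefore at most $16MD^2\kappa_D^2$. The same bound holds for the continuous-time walk that jumps at rate one.

Put $\Theta=\lceil3\ell\rceil$ and $b=32MD^2\kappa_D^2\Theta$. For a set $\mathcal S$ of terminal nodes, let $\mathsf W_{\mathcal S}$ be the transition matrix with the rows and columns of $\mathcal S$ deleted. Starting at the root $o$, the continuous-time walk avoids $\mathcal S$ up to time $b$ with probability

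$$
\big(e^{-b(I-\mathsf W_{\mathcal S})}\mathbf 1\big)(o).
$$

This equals $1$ if $\mathcal S$ is empty. Otherwise it is at most $2^{-\Theta}$, because in each of $\Theta$ equal time intervals the walk hits $\mathcal S$ with conditional probability at least $1/2$.

Let $\pi$ be the stationary law. It satisfies $\pi(o)\ge(4MD\kappa_D\kappa_1)^{-1}\ge1/\Lambda$. The matrix $\mathsf W_{\mathcal S}$ is a self-adjoint contraction for the $\pi$-weighted inner product. Lemma A.1 and the spectral theorem give

$$
\Big|\big(\mathsf p_{b,\Theta}(\mathsf W_{\mathcal S})\mathbf 1\big)(o)-\mathbf 1\{\mathcal S=\varnothing\}\Big|\le2^{-\Theta}+2e^{-\Theta}\sqrt\Lambda\le\frac1{2\Lambda}. \tag{A.2}
$$

Let $\mathcal S(y,u)=\{\nu\text{ terminal}:g_\nu+y[\nu]\le u\}$, and define

$$
f(y)=-\Lambda+\int_{-\Lambda}^\Lambda\big(\mathsf p_{b,\Theta}(\mathsf W_{\mathcal S(y,u)})\mathbf 1\big)(o)\,du .
$$

Replacing the integrand by $\mathbf 1\{\mathcal S(y,u)=\varnothing\}$ gives exactly $\overline\Phi(y)$. Thus (A.2) proves the error bound.

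Finally, expand the matrix powers as sums over walks from $o$. These walks have length at most $2\sqrt{b\Theta}\le C\ell^2\kappa_D$. Each contributes a fixed coefficient times the indicator that it avoids $\mathcal S(y,u)$. A walk visits every ancestor of each node it visits, so this indicator depends only on coordinates of visited nodes. Visiting a level-$j$ node requires crossing its own $t_j$ edges. The walk therefore visits at most $C\ell^2\kappa_D/t_j\le\sigma_j$ such nodes. Integration over $u$ preserves this property, so $f$ is sparse. □

### A.3 Proof of Proposition 2

**1. Treat one level.** Fix $j$ and suppress its index. Let $\phi$ be a finite sum of bounded Borel functions of the level-$j$ block, each depending on at most $\sigma$ coordinates. Define

$$
\mathsf G\phi(y)=\mathbb E\phi(y+\zeta),\qquad \zeta\sim\mathcal N(0,\Gamma).
$$

For a coordinate set $I$, let $y^I$ agree with $y$ on $I$ and vanish elsewhere. Put

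$$
\phi_I(y_I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\phi(y^{I'}).
$$

If $|I|>\sigma$, every summand of $\phi$ ignores some coordinate of $I$, so $\phi_I=0$. Möbius inversion gives

$$
\phi=\sum_{|I|\le\sigma}\phi_I,\qquad \sum_{|I|\le\sigma}\|\phi_I\|_\infty\le(2m+1)^\sigma\|\phi\|_\infty .
$$

With $w=\Gamma_{II}^{-1/2}y_I$, we have

$$
\mathsf G\phi_I(y)=(2\pi)^{-|I|/2}\int\phi_I(\Gamma_{II}^{1/2}u)\,e^{-\|u-w\|^2/2}\,du .
$$

Restrict this integral to $\|u\|\le2\rho$ and replace its exponential by

$$
\mathsf p_{3\rho^2,\,6\sigma\ell}\Big(1-\frac{\|u-w\|^2}{6\rho^2}\Big).
$$

Lemma A.1 applies by (A.1). Sum over $|I|\le\sigma$, leaving the constant $\phi_\varnothing$ unchanged, and call the result $\mathsf A\phi(y)$. The operator $\mathsf A$ is linear. Its output is a polynomial in $y$ of degree at most

$$
17\rho\sqrt{\sigma\ell}\le C\ell^3\sqrt{\Lambda\kappa_D}\le C\Lambda/\ell^4 .
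$$

If $y$ satisfies the level-$j$ constraints of $\mathcal K$, then $\|w\|\le\rho$. The discarded Gaussian mass is then at most $2^{\sigma/2}e^{-\rho^2/4}$. The retained ball has volume at most $(4\rho)^\sigma$, and on it the argument of $\mathsf p$ lies in $[-1,1]$. By (A.1),

$$
|\mathsf A\phi(y)-\mathsf G\phi(y)|\le(2m+1)^\sigma\Big[2^{\sigma/2}e^{-\rho^2/4}+2(4\rho)^\sigma\Lambda^{-6\sigma}\Big]\|\phi\|_\infty\le\Lambda^{-2}\|\phi\|_\infty . \tag{A.3}
$$

**2. Combine the levels.** Let $\mathsf A_j$ and $\mathsf G_j$ act on level $j$. With $f$ from Lemma A.2, define $P_{g,\Gamma}=\mathsf A_1\cdots\mathsf A_Df$. Its degree is at most $CD\Lambda/\ell^4\le K$, and the defining formulas are Borel in $(g,\Gamma)$.

Fix $y\in\mathcal K$. Evaluated at $y_j$, each operator integrates its own block against a finite signed measure. Operators on different levels therefore commute and preserve sparsity in the remaining blocks. Each $\mathsf G_j$ is a contraction in supremum norm. Expand $\prod_j[\mathsf G_j+(\mathsf A_j-\mathsf G_j)]$ and apply (A.3) to each difference:

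$$
|P_{g,\Gamma}(y)-\mathsf G_1\cdots\mathsf G_Df(y)|\le\big[(1+\Lambda^{-2})^D-1\big](\Lambda+1)\le1 .
$$

Each Gaussian coordinate has variance at most $2$, so

$$
|\mathsf G_1\cdots\mathsf G_Df(y)-\overline\Phi(y)|\le1+\sum_j\mathbb E\|\zeta_j\|_\infty\le1+2D\sqrt{\log(2m)}\le C\ell^{3/2}.
$$

This proves the approximation bound. In particular, $|P_{g,\Gamma}|\le2\Lambda$ on $[-1,1]^m$. Applying Markov's polynomial inequality $r$ times along coordinate lines bounds the derivatives. □

## B Certification: Proofs

### B.1 Proof of Lemma 1 and two sampling bounds

For any feasible nonanticipative policy, $\mathbb EQ_t(a_t,z_t)=\mathbb E[c_t+v_{t+1}(s_{t+1},h_{t+1})]$. Telescoping gives

$$
J(\pi)=\mathbb E\sum_t\{Q_t(a_t,z_t)-v_t(s_t,h_t)\}\ge B^{\rm PI}(v)\ge B(v).
$$

Hence both benchmarks are at most $V^\star$. With $\varepsilon_{v,T+1}=0$, the Bellman recursion gives $Q_t(a,z_t)\ge V_t(s,h_t)-\varepsilon_{v,t+1}$ at reachable queries. Thus $F_1\ge V_1-\varepsilon_{v,2}$, and $F_t\ge-\varepsilon_{v,t}-\varepsilon_{v,t+1}$ for $t\ge2$. Summing expectations proves Lemma 1. □

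**Chaining.** Let $e(a)$ be the centered average of $H_t(a,\cdot)$ over $k$ independent observations, not necessarily identically distributed. Let $a_i$ be a nearest point to $a$ in a $2^{-i}$-net. There are at most $M^24^{ip}$ pairs $(a_i,a_{i-1})$, each at distance at most $3\cdot2^{-i}$. Hoeffding's lemma gives $\mathbb E\max_a|e(a_i)-e(a_{i-1})|\le C2^{-i}\sqrt{i/k}$. Sum over $i>j$, and bound the maximum over the first net in the same way, to obtain

$$
\mathbb E\sup_a|e(a)-e(a_j)|\le C2^{-j}\sqrt{j/k},\qquad \mathbb E\sup_a|e(a)|\le C/\sqrt k . \tag{B.1}
$$

**Cell counts.** Suppose at least $\lfloor N/2\rfloor$ independent summaries are assigned to a partition $\mathcal P$. A cell of probability $p_B>0$ has a binomial count, so $\mathbb E(k_B+1)^{-1}\le2/(Np_B)$. The evaluation frequencies are independent of these counts and satisfy $\mathbb E\widehat p_B^2\le p_B^2+p_B/n$. For a fresh summary $z$, it follows that

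$$
\mathbb E\frac1{k(z)+1}\le\frac{2|\mathcal P|}N,\qquad \mathbb E\sum_B\frac{\widehat p_B^2}{k_B+1}\le\frac2N+\frac{2|\mathcal P|}{Nn}. \tag{B.2}
$$

### B.2 Proof of Theorem 1

Fix a stage $t$. Let $\mathcal G$ be generated by the evaluation paths, the stage-$t$ pilot summaries, and the $\mathcal P_D$-cell labels of the stage-$t$ correction summaries. All counts, factors $\lambda$, and the radius $\Delta_t$ are $\mathcal G$-measurable. Steps 1–4 condition on $\mathcal G$.

The observations are then independent, and the correction observations within a cell are identically distributed. Almost surely, all summaries lie in $\operatorname{supp}(z_t)$. For a pilot observation in the $\mathcal P_j$-cell of an evaluation summary $z$, the mean of $H_t(a,\cdot)$ is within $L\eta_j^\tau$ of $Q_t(a,z)$. The same holds for correction observations with $j=D$.

The choice of $\epsilon$ gives $N\eta_D^d\epsilon^2=4^{-D}$. At populated $z$, we have $\lambda^2k_j(z)\ge N\eta_j^d/2$. Therefore, for $1\le j\le D$,

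$$
\frac{2^{-j}}{\lambda\epsilon\sqrt{k_j(z)}}\le\sqrt2\Big(\frac{\kappa_D}{\kappa_j}\Big)^{\frac2q-\frac d{2\tau}}\le\sqrt{\frac{2\kappa_D}{\kappa_j}} . \tag{B.3}
$$

The last inequality uses $q\ge4\tau/(\tau+d)$.

**1. Control the pilot in sparse directions.** Fix a level $j$ and a cell with $k\ge N^{\beta/2}$ pilot observations. Let $\overline Z$ be the average of their vectors $Z$, and let $\Sigma=\mathbb E\Gamma_j\succeq I$. The entries of $Z$ lie in $[-1,1]$. By Hoeffding's inequality, all entries of $\Gamma_j-\Sigma$ are at most $1/(2m)$ in absolute value, except with probability $2m^2e^{-k/(8m^2)}$. In that case $\Sigma\preceq2\Gamma_j$.

If $\omega^\top\Sigma\omega=1$, the variables $\omega^\top Z$ have average variance at most $1$ and are bounded by $\sqrt m\le\Lambda$. For large $N$, Bernstein's inequality gives

$$
\mathbb P\big\{|\omega^\top(\overline Z-\mathbb E\overline Z)|>4\sqrt{\Lambda/k}\big\}\le2N^{-5}.
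$$

For each support of size at most $\sigma_j$, take a $1/2$-net of its $\Sigma$-unit sphere. Together these nets have at most $(5m)^{\sigma_j}\le N$ points, by (A.1). Passing from the nets to the spheres costs a factor of $2$. There are at most $DN$ relevant pairs of a level and a cell. Hence, on a pilot event $\mathcal E$ of probability at least $1-N^{-2}$,

$$
|\omega^\top(\overline Z-\mathbb E\overline Z)|\le12\sqrt{\Lambda/k}\,\sqrt{\omega^\top\Gamma_j\omega} \tag{B.4}
$$

for all these pairs and all $\omega$ with at most $\sigma_j$ nonzero entries.

**2. Place the correction mean in $\mathcal K$.** Fix a pilot sample in $\mathcal E$ and an evaluation history $h$ with populated summary $z$. The vectors $Y_1,\dots,Y_K$ are now independent, with a common mean $\overline y$. The block $\lambda\epsilon\overline y_j$ equals $-2^{1-j}(\overline Z-\mathbb E\overline Z)$ plus a vector whose entries are bounded by

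$$
2L(\eta_j^\tau+\eta_D^\tau)\le4L\epsilon\kappa_D/\kappa_j .
$$

For $\omega$ with at most $\sigma_j$ nonzero entries, $\|\omega\|_1\le\sqrt{\sigma_j\,\omega^\top\Gamma_j\omega}$. Equations (B.3) and (B.4) give

$$
\frac{|\omega^\top\overline y_j|}{\sqrt{\omega^\top\Gamma_j\omega}}\le4L\sqrt{\sigma_j}\,\frac{\kappa_D}{\kappa_j}+C\sqrt{\frac{\Lambda\kappa_D}{\kappa_j}}\le C'\sqrt{\frac{\Lambda\kappa_D}{\kappa_j}}\le\rho_j .
$$

Thus $\overline y\in\mathcal K$.

**3. Bound the conditional bias.** By independence and multilinearity, the mean of (2) given the pilot is

$$
\overline F(h)=F^0+\lambda\epsilon P_{g,\Gamma}(\overline y).
$$

Define $y^*_\nu=\{Q_t(\nu,z)-Q_t(\nu^-,z)-\widehat\theta_\nu\}/(\lambda\epsilon)$, with $Q_t(\text{root},z)=0$. Since $\eta_D^\tau=\epsilon$ and $\lambda\ge1$, we have $\|\overline y-y^*\|_\infty\le2L$. Proposition 2 and the Lipschitz property of $\Phi_g$ yield

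$$
|P_{g,\Gamma}(\overline y)-\Phi_g(y^*)|\le C\ell^{3/2}+2LD .
$$

For every query,

$$
Q_t(a,z)=\widehat Q(a)+\lambda\epsilon\,y^*[\nu(a)]+\big\{Q_t(a,z)-Q_t(\nu(a),z)-\widehat r(a)\big\}.
$$

Let $B$ be the $\mathcal P_D$-cell of $z$ and put $E_B=\sup_a|\widehat r(a)-\mathbb E[\widehat r(a)\mid\mathcal G]|$. The term in braces is at most $2L\epsilon+E_B$ in absolute value. Dropping it, subtracting $v_t$, and minimizing over $\mathcal A_t(h)$ gives

$$
\min_\nu\{F_\nu^0+\lambda\epsilon\,y^*[\nu]\}=F^0+\lambda\epsilon\,\Phi_g(y^*). \tag{B.5}
$$

Consequently, on $\mathcal E$,

$$
|\overline F(h)-F_t(h)|\le C\ell^{3/2}\lambda\epsilon+E_B . \tag{B.6}
$$

Also, $\mathbb E[E_B\mid\mathcal G]\le C\ell^{1/2}\lambda\epsilon$ by (B.1) and (B.3) with $j=D$.

Certified lower values in the inner solves decrease (B.5) by at most $\varepsilon_{\rm IP}$ and affect no other estimate. This justifies the remark after Theorem 1.

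**4. Average over evaluation paths.** Condition again on a pilot sample in $\mathcal E$. Each correction group has at least $(k_0+1)/(2K)$ observations, and $|X_\nu|\le1$. Hence

$$
\mathbb E\|Y_i-\overline y\|_1^2\le\frac{2Km^2}{(k_0+1)\lambda^2\epsilon^2}\le2Km^24^D .
$$

Together with $\|\overline y\|_1\le m\Lambda$ and (A.1), this shows that $\|Y_i\|_1$ has $L^2$ norm at most $\Lambda^C$. Proposition 2 gives

$$
|\nabla^rP_{g,\Gamma}(0)[u_1,\dots,u_r]|\le2\Lambda K^{2r}\prod_i\|u_i\|_1 .
$$

Replace one group in cell $B$ by an independent copy. Each affected term of (2) then changes by a multilinear expression in one difference $Y_i-Y_i'$ and other vectors independent of it. The change in $\widehat F_t(h)$ therefore has $L^2$ norm at most

$$
\frac{\Lambda^{CK}}{\sqrt{k_0(B)+1}}=\frac{N^{o(1)}}{\sqrt{k_0(B)+1}},
$$

because $K\ell\le\Lambda/\ell$. Only evaluation summaries in $B$ are affected, and each cell has $K$ groups. The Minkowski and Efron–Stein inequalities give

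$$
\operatorname{Var}\Big(\frac1n\sum_i\widehat F_t(h_t^i)\ \Big|\ \mathcal G,\text{ pilot}\Big)\le N^{o(1)}\varsigma_t^2 .
$$

Given only $\mathcal G$, the variables $E_B$ are independent. Changing one observation changes $E_B$ by at most $1/k_D(B)$, so its variance is at most $1/k_D(B)$. The contribution of these variables to the evaluation average of (B.6) thus has variance at most $2\varsigma_t^2$.

By Chebyshev's inequality, each of these two averages is within $\frac12N^{\beta/3}\varsigma_t$ of its conditional mean, except with probability $N^{-2\beta/3+o(1)}$. At unpopulated summaries, $|\widehat F_t-F_t|\le2$. Since $C\ell^{3/2}\le\ell^2$ for large $N$, we conclude that

$$
\mathbb P\Big\{\Big|\frac1n\sum_i(\widehat F_t-F_t)(h_t^i)\Big|>\Delta_t\Big\}\le N^{-2}+N^{-2\beta/3+o(1)}\le\frac\delta T . \tag{B.7}
$$

**5. Establish coverage.** The variables $C^{\widehat\pi}(\xi^i)-\sum_tF_t(h_t^i)$ are independent, lie in $[-3T,3T]$, and have mean $J(\widehat\pi)-B(v)$. By Hoeffding's inequality, their average is within $R_n$ of this mean with probability at least $1-\alpha$. A union bound with (B.7) gives

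$$
J(\widehat\pi)-B(v)\le U\le J(\widehat\pi)-B(v)+2W
$$

with probability at least $1-\alpha-\delta$. Independence across stages is not needed. Since $B(v)\le V^\star$, the first claim follows.

**6. Bound the radius.** For large $N$, $|\mathcal P_j|\le2^d\eta_j^{-d}$. Bounding the maximum in $\lambda^2$ by a sum and using (B.2) gives $\mathbb E\lambda^2\le CD$. Also,

$$
(N\eta_j^d)^{-1}\le4^D\epsilon^2=N^{-2\beta+o(1)}.
$$

By (B.2) and Markov's inequality, a fresh summary is unpopulated with probability at most $N^{-3\beta/2+o(1)}$. The second part of (B.2) bounds $\mathbb E\varsigma_t^2$. Combining these estimates,

$$
\mathbb E\Delta_t\le C\ell^{5/2}\epsilon+N^{-3\beta/2+o(1)}+CN^{\beta/3-1/2}+N^{-2\beta/3+o(1)}n^{-1/2}.
$$

The two middle terms are $o(r_N(p))$, since $\beta\le1/3$. Maximality of $D$ gives $4^{-D}\le4(\ell^{14}/\Lambda)^{4/q}$. As $4\beta/q\le1-\beta$, it follows that $\epsilon\le C\ell^{14}r_N(p)$. Summing over stages completes the proof. □

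### B.3 Proof of Proposition 1

Condition on the evaluation paths and the stage-$t$ calibration summaries. The expectation of an infimum is at most the infimum of the expectations. Hence $\mathbb E\widetilde F_t(h)\le F_t(h)+L\eta^\tau$, which also holds in empty cells.

Changing one observation in cell $B$ changes $n^{-1}\sum_i\widetilde F_t(h_t^i)$ by at most $2\widehat p_{t,B}/k_{t,B}$. By McDiarmid's inequality, the square-root term in $\widetilde U$ covers its upward deviation with probability at least $1-\delta/T$. Coverage now follows as in step 5 above.

Under Assumption 1(c), equations (B.1) and (B.2) give

$$
\mathbb E[F_t-\widetilde F_t]\le L\eta^\tau+C\,\mathbb E(k(z)+1)^{-1/2}\le L\eta^\tau+C(N\eta^d)^{-1/2}\le CN^{-\beta}.
$$

By (B.2), the square-root term has expectation at most $C(N^{-1/2}+n^{-1/2})$. □

### B.4 Proof of Corollary 1

Give each stage its own $\lfloor N/T\rfloor$ calibration paths, and let $N$ now denote this number. Use the parameters for exponent $2p$. Each level-$j$ net then has at most $M2^{jp}\le M\kappa_j$ points. Join the $T$ trees at their roots. For large $N$, the combined level $j$ has at most $TM\kappa_j\le\sigma_j$ nodes, and (A.1) still holds.

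Call an evaluation path populated if all its summaries are populated. On such a path, let $\lambda$ be the largest stagewise factor, make $\Gamma_j$ block diagonal across stages, and concatenate the stagewise vectors $Y_i$.

For each tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_T)$ of terminal nodes, minimize $\sum_t(\widehat Q_t-v_t)$ over feasible decision sequences with $\nu(a_t)=\nu_t$. Define $F^0$ and $g_{\boldsymbol\nu}$ from these values as in Algorithm 1, and use

$$
\Phi_g(y)=\min_{\boldsymbol\nu}\Big\{g_{\boldsymbol\nu}+\sum_ty[\nu_t]\Big\}.
$$

This function is $T$-Lipschitz for $\sum_j\|y_j\|_\infty$ and is bounded by $\Lambda$ on $\mathcal K$. Its clipped version is already sparse, because level $j$ has at most $\sigma_j$ coordinates. Appendix A.3 therefore applies with $f=\overline\Phi$. Use (2) to estimate the pathwise infimum, and use zero on unpopulated paths.

The bound in step 2 of Appendix B.2 holds for each stage block. By Cauchy–Schwarz, it holds for the concatenation with an extra factor $\sqrt T$, so again $\overline y\in\mathcal K$. In step 3, the residuals $E_B$ are summed over stages. In step 4, all groups are independent because stages use different paths. A group at stage $t$ affects only evaluation paths whose $z_t$ lies in its cell, so the variance bounds hold with $\sum_t\varsigma_t^2$.

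Take $W$ to be the evaluation average of the allowance $\ell^2\lambda\epsilon$, replaced by $2T$ on unpopulated paths, plus $N^{\beta/3}\sum_t\varsigma_t+R_n$. Steps 5 and 6 then apply with only their constants changed. □

## C Statistical Boundary: Proof of Theorem 2

Symbols introduced in this appendix are local to it.

### C.1 A family of laws

Let $r,b\ge1$ be integers bounded by a fixed power of $\Lambda$, to be chosen below. Divide the decision cube into $m=r^p$ equal cubes. Let $\psi_\nu(x)$ be the maximum-norm distance from $x$ to the complement of cube $\nu$ in $\mathbb R^p$. These tents have height $1/(2r)$ and vanish on cube boundaries. For signs $\omega\in\{-1,1\}^m$, the function

$$
w=-\sum_\nu\omega_\nu\psi_\nu
$$

is $1$-Lipschitz, bounded by $1$, and zero at the origin.

Divide the summary cube into cells of side $\eta$, where

$$
\frac1\eta=\Big\lceil\big(2e^3L^2r^2N/b\big)^{1/(2\tau+d)}\Big\rceil,\qquad A=Lr\eta^\tau .
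$$

Then

$$
\eta^\tau\asymp\Big(\frac b{r^2N}\Big)^\beta,\qquad \eta^{-d}=N^{1-2\beta+o(1)},\qquad 2N\eta^dA^2\le\frac b{e^3}, \tag{C.1}
$$

and $A\le1$ for large $N$. Let $\phi_B(z)=(2/\eta)\operatorname{dist}_\infty(z,\mathbb R^d\setminus B)$. Assign each cell a vector $\vartheta_B\in[-1,1]^m$. Given $z\in B$, draw the signs independently with means $A\phi_B(z)\vartheta_{B,\nu}$.

As functions of $z$, these means are bounded by $A$ and are $(2A/\eta)$-Lipschitz. Therefore

$$
|Q_1(x,z)-Q_1(x,z')|\le\frac Ar\min\Big\{1,\frac{\|z-z'\|_\infty}\eta\Big\}\le L\|z-z'\|_\infty^\tau ,
$$

and the law belongs to $\mathcal M$. The average of $\phi_B$ over $B$ is $1/(d+1)$, so

$$
\mathrm{Gap}=\frac{L\eta^\tau}{2(d+1)}\cdot\eta^d\sum_B\Psi(\vartheta_B),\qquad \Psi(\vartheta)=\max\{0,\vartheta_1,\dots,\vartheta_m\}. \tag{C.2}
$$

### C.2 Reduction to one cell

The summaries have the same law throughout the family. By a Chernoff bound, with probability $1-o(1)$ every cell contains at most $2N\eta^d$ of them. Condition on such summaries.

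Consider one coordinate $\nu$ in a cell with $k$ observations. Relative to uniform signs, its sign sequence has density $\prod_{i=1}^k(1+A\phi_B(z^i)\vartheta_\nu\omega_\nu^i)$. Let $\mu_0,\mu_1$ be laws on $[-1,1]$ with equal moments through order $b$. Let $\mathsf M_0,\mathsf M_1$ be the laws of the sequence when $\vartheta_\nu$ is drawn from them. Products of distinct signs are orthonormal under the uniform law. Cauchy–Schwarz and (C.1) therefore give

$$
\|\mathsf M_1-\mathsf M_0\|_1^2\le4\sum_{i>b}\binom kiA^{2i}\le4\sum_{i>b}\Big(\frac{ekA^2}i\Big)^i\le4\sum_{i>b}e^{-2i}\le e^{-2b}. \tag{C.3}
$$

**Lemma C.1.** *Let $\Pi_0,\Pi_1$ be priors on $[-1,1]^m$ whose means of $\Psi$ differ by at least $\Delta\ge\Lambda^{-2}$. Suppose their mixture laws for the signs in any cell are within $1/N$ in $L^1$, for all summaries as above. Then, for large $N$, every certificate in Theorem 2 exceeds the gap by at least $c\eta^\tau\Delta$ with probability at least $1/2$ under some law in $\mathcal M$.*

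*Proof.* Under hypothesis $i$, draw the vectors $\vartheta_B$ independently from $\Pi_i$. The two laws of the full data have total variation distance at most $\eta^{-d}/N+o(1)=o(1)$.

Let $G_i$ be the prior mean of the gap, labeled so that $G_1\ge G_0$. Put $u=L\eta^\tau\Delta/(6(d+1))$. Equation (C.2) gives $G_1-G_0\ge3u$. Since $\eta^d/\Delta^2\to0$, Chebyshev's inequality shows that $|\mathrm{Gap}-G_i|\le u$ with probability $1-o(1)$ under hypothesis $i$.

Coverage implies $U\ge G_1-u$ with probability at least $3/4-o(1)$ under hypothesis $1$. The same bound therefore holds under hypothesis $0$. There, $U\ge\mathrm{Gap}+u$ with probability at least $3/4-o(1)$. Some law in the family has at least this probability. □

### C.3 The coarsest decision scale

This case follows the construction of Lepski et al. (1999). Take $r=1$ and $b=\lceil\Lambda\rceil$, so that $\Psi(\vartheta)=(\vartheta+|\vartheta|)/2$. Moment matching supplies priors with $\Delta\ge c/b$. By (C.3), their mixtures are within $e^{-b}\le1/N$. Lemma C.1 and (C.1) give an excess of at least

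$$
\frac c\Lambda\Big(\frac\Lambda N\Big)^\beta=c\big(N\Lambda^{1+d/\tau}\big)^{-\beta}. \tag{C.4}
$$

### C.4 The finest decision scale

Take $S=\lceil\Lambda\rceil$, $r=\lceil(16S^2)^{1/p}\rceil$, and $b=\lceil\log m\rceil$. Then $m\ge16S^2$, $r^2\asymp\Lambda^{4/p}$, and $b\asymp\ell$.

**1. Hide whether one decision is profitable.** Every polynomial $P$ of degree at most $b$ satisfies

$$
|P(b^{-2})|\le T_b(1+2b^{-2})\max_{[-1,0]}|P|\le\cosh(2)\max_{[-1,0]}|P|,
$$

because $1+2b^{-2}\le\cosh(2/b)$. By the Hahn–Banach and Riesz theorems, evaluation at $b^{-2}$ is represented on these polynomials by a signed measure $\varpi$ on $[-1,0]$. It has total mass $1$ and total variation at most $\cosh2<4$. Thus $\theta=1/\varpi^+([-1,0])$ lies in $[2/5,1]$. The probability measures

$$
\mu_0=\theta\varpi^+,\qquad \mu_1=\theta(\delta_{b^{-2}}+\varpi^-)
$$

have equal moments through order $b$. Only $\mu_1$ charges a positive value, namely $b^{-2}$, with probability $\theta$.

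**2. Hide whether any decision is profitable.** Let $\chi(u)=(1-\theta u)^m$. Suppose a polynomial $P$ of degree at most $S$ were within $0.1$ of $\chi$ on $[0,1]$. Then

$$
P(0)-P\big(1/(\theta m)\big)\ge0.8-e^{-1}>0.4,
$$

so $\max_{[0,1]}|P'|>0.4\,\theta m\ge2.56S^2$. Markov's polynomial inequality gives $\max_{[0,1]}|P'|\le2.2S^2$, a contradiction. Hence there are probability measures $\upsilon_0,\upsilon_1$ on $[0,1]$, with equal moments through order $S$, whose means of $\chi$ differ by at least $1/5$.

Define $\Pi_i$ by drawing $u\sim\upsilon_i$ and then drawing the $m$ coordinates independently from $(1-u)\mu_0+u\mu_1$. Since $\mathbb E[\Psi\mid u]=b^{-2}(1-\chi(u))$, the means of $\Psi$ differ by at least $\Delta=1/(5b^2)$.

**3. Compare the data laws.** Under $\Pi_i$, the signs in one cell have law

$$
\int\big(\mathsf M_0+u(\mathsf M_1-\mathsf M_0)\big)^{\otimes m}\,\upsilon_i(du).
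$$

Expand in powers of $u$. The terms of degree at most $S$ agree under the two priors, and higher moments differ by at most $1$. By (C.3) and $me^{-b}\le1$, the $L^1$ distance is at most

$$
\sum_{j>S}\binom mje^{-bj}\le\sum_{j>S}\frac1{j!}\le\frac1N
$$

for large $N$. Lemma C.1 and (C.1) give an excess of at least

$$
\frac c{b^2}\Big(\frac b{r^2N}\Big)^\beta\ge\frac{c'}{\ell^2}\big(N\Lambda^{4/p}\big)^{-\beta}. \tag{C.5}
$$

The larger of (C.4) and (C.5) is at least $c\,r_N(p)/\ell^2$. This proves Theorem 2. □
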